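\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\B}{\mathfrak B}
\newcommand{\as}{\mathrel{{:}{\cdot}}}
\newcommand{\term}[1]{\textit{\textbf{#1}}}

\begin{document}

\title{A short classification of boolean proportions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Analogical Proportions, Boolean Functions, Self-Duality, Universal Algebra}

\begin{abstract}
Anti\'c computed his analogical proportion relation in several algebras on $\{0,1\}$ and obtained in each of them either the model of Klein or that of Miclet and Prade. This paper replaces the separate computations by one short argument, which starts from the definition and applies to every algebra on $\{0,1\}$. Klein's model arises if negation is a term function or an automorphism, and Miclet and Prade's model arises otherwise. All of Anti\'c's tables of proportions follow, as do the proportional properties, apart from one assertion about algebras with constants only, which we correct.
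\end{abstract}

\maketitle

\section{Introduction}

Reasoning by analogy often rests on a judgement that $a$ relates to $b$ in the way $c$ relates to $d$, written $a:b::c:d$. For booleans, two standard formalizations of this judgement are due to Klein \cite{Klein82} and to Miclet and Prade \cite{Miclet09}. Anti\'c \cite{Antic22} gave a definition that makes sense in any algebra, and showed in \cite{Antic24} that it produces both boolean models, depending on the operations available. His proof treats constants, negation, exclusive or, and propositional logic in turn. It uses tables of justifications, normal forms for sums, and three theorems of the general theory.

The \textbf{purpose of this paper} is to give a simpler proof of that result. The proof needs none of these tools, and it places no restriction on the operations. For every algebra $\B$ on $\{0,1\}$, Theorem \ref{t:main} states that
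\[
\B\models a:b::c:d\quad\Leftrightarrow\quad a-b\equiv c-d\pmod 2\qquad\text{(Klein)}
\]
if negation is a term function or an automorphism of $\B$, and that otherwise
\[
\B\models a:b::c:d\quad\Leftrightarrow\quad a-b=c-d\qquad\text{(Miclet and Prade)}.
\]

The \textbf{proof} occupies four short sections. In Section \ref{s:eq}, the rule $x\to x$ and reflexivity settle fourteen of the sixteen quadruples in all algebras at once. The other two both hold or both fail. To decide which, we ask what the \emph{unary} term functions are. Either negation is among them (Section \ref{s:neg}), or a constant is and negation is not (Section \ref{s:const}), or the identity is the only one (Section \ref{s:idem}). Section \ref{s:comp} collects the cases, recovers the results of \cite{Antic24} with the corrections in Remark \ref{r:corr}, and discusses the earlier work on which the argument draws.

\section{Preliminaries}\label{s:prelim}

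We write $\neg,\lor,\land,+$ for negation, disjunction, conjunction, and exclusive or. Subtraction is that of the integers.

A \term{boolean domain} $\B$ is the set $\{0,1\}$ with an arbitrary set of finitary operations, constants being operations without arguments. Its terms are called \term{formulas}. A unary function is \term{representable} if it is induced by a formula with no variable other than $x$. We call $\B$ \term{self-dual} if negation is an automorphism, that is, if $f(\neg\mathbf o)=\neg f(\mathbf o)$ for every operation $f$ and every tuple $\mathbf o$, negated componentwise. This equation passes to all formulas by induction, so no constant is representable in a self-dual domain.

A \term{rule} is a pair of formulas $s\to t$ in which $t$ uses only variables of $s$. It \term{justifies} the arrow $a\to b$ if $s(\mathbf o)=a$ and $t(\mathbf o)=b$ for some assignment $\mathbf o$. It is \term{trivial} if it justifies all four arrows between booleans. Let $J_{ab}$ be the set of \emph{non-trivial} rules justifying $a\to b$.

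\begin{defi}[\cite{Antic22,Antic24}]\label{d:prop}
The \term{arrow proportion} $a\to b\as c\to d$ holds in $\B$ iff
\begin{enumerate}
\item[(a)] $J_{ab}\cup J_{cd}$ is empty, or
\item[(b)] $J_{ab}\cap J_{cd}$ is non-empty and is not a proper subset of $J_{ab}\cap J_{c,\neg d}$.
\end{enumerate}
The \term{boolean proportion} $a:b::c:d$ holds, written $\B\models a:b::c:d$, iff all of the following hold:
\begin{equation}\label{e:four}
a\to b\as c\to d,\qquad b\to a\as d\to c,\qquad c\to d\as a\to b,\qquad d\to c\as b\to a.
\end{equation}
\end{defi}

\begin{rem}
This is the definition of \cite[\S2]{Antic24} in shorter notation. There the trivial rules are kept, but they belong to every set being compared and so affect no inclusion. Maximality is required there among all fourth entries, and the only competitor of $d$ is $\neg d$. Identifying logically equivalent formulas changes nothing either, since the arrows justified by a rule depend only on the functions induced by its two sides.
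\end{rem}

We use the definition through two tests.
\begin{enumerate}
\item[(T)] \emph{If some rule justifies $a\to b$ and $c\to d$ but not $c\to\neg d$, then $a\to b\as c\to d$ holds.} Such a rule is non-trivial and witnesses (b).
\item[(F)] \emph{If $J_{ab}\cap J_{cd}\subsetneq J_{ab}\cap J_{c,\neg d}$, then $a\to b\as c\to d$ fails.} The inclusion violates (b), and it forces $J_{ab}\neq\emptyset$, which violates (a).
\end{enumerate}

The \term{proportional properties} examined in \cite{Antic24}, some of which go back to Lepage \cite{Lepage03}, are the following. We assume none of them.
\begin{center}
\begin{tabular}{ll}
symmetry & $a:b::c:d\ \Leftrightarrow\ c:d::a:b$\\
inner symmetry & $a:b::c:d\ \Leftrightarrow\ b:a::d:c$\\
central permutation & $a:b::c:d\ \Leftrightarrow\ a:c::b:d$\\
reflexivity & $a:b::a:b$\\
inner reflexivity & $a:a::c:c$\\
strong reflexivity & $a:b::a:d\ \Rightarrow\ d=b$\\
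strong inner reflexivity & $a:a::c:d\ \Rightarrow\ d=c$\\
determinism & $a:a::a:d\ \Leftrightarrow\ d=a$\\
transitivity & $a:b::c:d$ and $c:d::e:f\ \Rightarrow\ a:b::e:f$\\
inner transitivity & $a:b::c:d$ and $b:e::d:f\ \Rightarrow\ a:e::c:f$\\
central transitivity & $a:b::b:c$ and $b:c::c:d\ \Rightarrow\ a:b::c:d$\\
commutativity & $a:b::b:a$\\
monotonicity & no proportion is lost when operations are added to $\B$
\end{tabular}
\end{center}

\section{Equality}\label{s:eq}

Every domain has the rule $x\to x$, which justifies $a\to b$ exactly when $a=b$. This leaves very little for the operations to decide.

\begin{thm}\label{t:eq}
In every boolean domain, the six proportions of the forms $a:b::a:b$ and $a:a::c:c$ hold, and the eight proportions with an odd number of $1$'s fail.
\end{thm}
\begin{proof}
The arrow proportion $a\to b\as a\to b$ holds by (a) if $J_{ab}$ is empty, and by (b) otherwise. The arrow proportion $a\to a\as c\to c$ holds by (T) with $x\to x$. For the six proportions, everything required in \eqref{e:four} has one of these two shapes.

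If the number of $1$'s is odd, then three entries equal some $e$ and the other is $\neg e$. Each entry comes last once in \eqref{e:four}, so one of the requirements is $e\to e\as e\to\neg e$. It fails by (F), because $x\to x$ shows that $J_{ee}\cap J_{e,\neg e}\subsetneq J_{ee}$.
\end{proof}

Only $0:1::1:0$ and $1:0::0:1$ remain. By \eqref{e:four}, each is equivalent to
\begin{equation}\label{e:C}
0\to1\as1\to0\quad\text{and}\quad 1\to0\as0\to1.\tag{C}
\end{equation}

\section{Negation}\label{s:neg}

When negation is available, one more rule settles the matter.

\begin{thm}\label{t:neg}
If negation is representable, then \eqref{e:C} holds.
\end{thm}
\begin{proof}
The rule $x\to\neg x$ justifies $0\to1$ and $1\to0$ and no other arrow. Apply (T).
\end{proof}

\section{Constants}\label{s:const}

Without negation, a representable constant has the opposite effect.

\begin{thm}\label{t:const}
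If a constant is representable and negation is not, then \eqref{e:C} fails.
\end{thm}
\begin{proof}
Let $k(x)$ represent $0$; for the constant $1$, interchange $0$ and $1$ throughout. We claim that \emph{a formula which takes the value $0$ takes it at $(0,\ldots,0)$}. Suppose $s(\mathbf o)=0$. Replace the $i$th variable of $s$ by $x$ if $o_i=1$ and by $k(x)$ if $o_i=0$. The resulting formula $h(x)$ satisfies $h(1)=0$ and is not negation. Hence $s(0,\ldots,0)=h(0)=0$.

If a rule justifies $1\to0$ and $0\to1$, then both its sides take the value $0$, so by the claim it also justifies $0\to0$. The rule $x\to k(x)$ justifies $1\to0$ and $0\to0$ but not $0\to1$. Thus $J_{10}\cap J_{01}\subsetneq J_{10}\cap J_{00}$, and $1\to0\as0\to1$ fails by (F).
\end{proof}

\section{Idempotence}\label{s:idem}

There are only four unary boolean functions. In the domains not yet treated, the identity is therefore the only representable one. Such domains are called \term{idempotent}.

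\begin{thm}\label{t:idem}
In an idempotent domain $\B$, \eqref{e:C} holds iff $\B$ is self-dual.
\end{thm}
\begin{proof}
Every formula satisfies $s(x,\ldots,x)=x$, so every rule justifies $0\to0$ and $1\to1$. A rule that also justifies $0\to1$ and $1\to0$ is trivial. Hence $J_{01}\cap J_{10}=\emptyset$, which excludes (b), and \eqref{e:C} holds iff $J_{01}\cup J_{10}=\emptyset$.

If $\B$ is self-dual, negating assignments gives $J_{01}=J_{10}$. Being equal and disjoint, both sets are empty.

Otherwise $f(\mathbf o)=f(\neg\mathbf o)$ for some operation $f$ and tuple $\mathbf o$. Put $x$ in the $i$th place of $f$ if $o_i=0$ and $y$ if $o_i=1$. The resulting formula $g(x,y)$ has $g(0,1)=g(1,0)$ and $g(x,x)=x$, so it is $x\land y$ or $x\lor y$. In both cases $g(x,y)\to x$ is a rule justifying exactly one of $0\to1$ and $1\to0$, and so it lies in $J_{01}\cup J_{10}$.
\end{proof}

\section{Comparison}\label{s:comp}

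\term{Miclet and Prade's relation} \cite{Miclet09} consists of the six quadruples $(a,b,a,b)$ and $(a,a,c,c)$, which are the boolean solutions of $a-b=c-d$. \term{Klein's relation} \cite{Klein82} contains in addition $(0,1,1,0)$ and $(1,0,0,1)$, and so consists of the solutions of the same equation modulo $2$. The preceding sections give our main result.

\begin{thm}\label{t:main}
The proportion relation of a boolean domain $\B$ is Klein's relation if negation is representable in $\B$ or $\B$ is self-dual. Otherwise it is Miclet and Prade's relation.
\end{thm}
\begin{proof}
By Theorem \ref{t:eq}, the relation is Klein's if \eqref{e:C} holds and Miclet and Prade's if it fails. Theorems \ref{t:neg}, \ref{t:const}, and \ref{t:idem} cover all domains and decide \eqref{e:C} as stated, since a domain with a representable constant is not self-dual.
\end{proof}

\begin{cor}\label{c:table}
With $B\subseteq\{0,1\}$ a set of constants, the proportion relations are as follows.
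\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l||l|l}
Domain & Relation & Table in \cite{Antic24}\\\hline
$(\{0,1\})$ & Klein & Theorem 3.1\\
$(\{0,1\},\neg,B)$ & Klein & Theorem 4.1\\
$(\{0,1\},+,B)$, $1\in B$ & Klein & Theorem 5.1\\
$(\{0,1\},\lor,\neg,B)$ & Klein & Theorem 6.1\\\hline
$(\{0,1\},+)$ & Miclet and Prade & Theorem 5.1\\
$(\{0,1\},B)$, $B\neq\emptyset$ & Miclet and Prade & Theorem 3.1\\
$(\{0,1\},\lor,B)$ & Miclet and Prade & none
\end{tabular}
\end{center}
\end{cor}
\begin{proof}
The first domain is vacuously self-dual. The next three represent negation, as $\neg x$ or $x+1$. The last three are not self-dual, since $+$, the constants, and $\lor$ each violate the defining equation. Nor do they represent negation: all formulas vanish at $(0,\ldots,0)$ in the fifth row, and all formulas preserve the order $0<1$ in the last two.
\end{proof}

\begin{cor}\label{c:prop}
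Every boolean domain $\B$ has the first eleven properties listed in Section \ref{s:prelim}. Commutativity holds iff its relation is Klein's. Monotonicity fails iff $\B$ is self-dual and does not represent negation; in the table above, this happens only for $(\{0,1\})$.
\end{cor}
\begin{proof}
The relation is given by $a-b=c-d$ in $\mathbb Z$ or in $\mathbb Z/2\mathbb Z$. The two symmetries and central permutation rearrange this equation. The four reflexivity properties and determinism follow by cancellation. Transitivity and central transitivity chain two equations, and inner transitivity adds two. Commutativity amounts to \eqref{e:C}.

Adding operations loses no proportion if negation is representable, since it stays so. It also loses none if the relation is Miclet and Prade's, the smaller of the two. In the remaining case $\B$ is self-dual without negation, hence idempotent. After adding the constant $0$, the domain is no longer self-dual, and all formulas still vanish at $(0,\ldots,0)$, so negation is still not representable. Thus $0:1::1:0$ is lost.
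\end{proof}

\begin{rem}\label{r:corr}
The two corollaries contain Theorems 3.1, 4.1, 5.1, and 6.1 of \cite{Antic24}, except for the last sentence of Theorem 3.1, which is incorrect as worded. It attributes every property but monotonicity to all domains $(\{0,1\},B)$. For $B\neq\emptyset$, monotonicity holds and commutativity fails, the latter also by the table of that theorem.

The informal summaries in \cite{Antic24} need adjusting too. Its introduction ties Klein's relation to representable negation, which overlooks $(\{0,1\})$. Its conclusion assigns Klein's relation to all domains without constants, and $(\{0,1\},\lor)$ is a counterexample. (The domain $(\{0,1\},\lor,B)$ displayed in its Section 7 appears to be a misprint for $(\{0,1\},\neg,B)$.) The condition that should replace the absence of constants is self-duality.
\end{rem}

Several ingredients of our proof come from earlier work. Test (T) is Anti\'c's method of characteristic justifications, and Theorem \ref{t:neg} is his use of $x\to\neg x$. Theorem \ref{t:eq} reproves and combines the symmetry, reflexivity, and determinism properties in \cite[Theorem 28]{Antic22}. The all-zero assignment occurs in his treatment of exclusive or, and the equality $J_{01}=J_{10}$ is an instance of his Isomorphism Lemma (see \cite[Lemma 9]{AnticII}). He reads proportional properties off a difference equation in \cite[Theorem 20]{AnticII}. Prade and Richard \cite{Prade18} identified the six quadruples as the least model of reflexivity, symmetry, and central permutation. The substitutions in Sections \ref{s:const} and \ref{s:idem} are variants of those in the textbook proof of Post's completeness criterion \cite{Post41}; neither that criterion nor Post's classification of clones is used.

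The simplification over \cite{Antic24} lies in two points:
\begin{enumerate}
\item The eight odd quadruples are excluded once, where \cite{Antic24} excludes them anew for each family of domains.
\item The remaining condition \eqref{e:C} is decided by a substitution, without describing the formulas of any domain. In particular, Theorem \ref{t:const} handles $(\{0,1\},+)$ and the three domains with constants only in a single step.
\end{enumerate}
This removes the four sixteen-row tables of justifications, the normal form analysis for sums, and the appeals to \cite[Theorems 24, 28, and 33]{Antic22}.

\section{Future Work}

Our argument depends on the universe having two elements: an entry has a single competitor, only one condition survives Section \ref{s:eq}, and there are just four unary functions. It would be interesting to know which proportion relations occur on three elements, and how far unary term functions and automorphisms determine them. The proportions between boolean functions and between finite sets proposed in \cite{Antic24} also lie outside Theorem \ref{t:main}.

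\section{Conclusion}

On $\{0,1\}$, the operations of an algebra influence Anti\'c's proportion relation only through the truth of $0:1::1:0$. This proportion holds exactly when negation is a term function or an automorphism. Hence the two models found in \cite{Antic24} are the only ones that his definition yields in a two-element algebra.

\end{document}
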